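# How Much of the MIMO Sum Capacity Do the Matrix Replicator Dynamics Achieve?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The matrix replicator dynamics are the gradient flow of the sum rate of a MIMO multiple access channel under the spectral Shahshahani metric. They were proposed as a capacity-achieving method, but their orbits can stall short of the optimum, so we ask what they do guarantee. In symmetric networks with $m$ antennas per user, started from uniform power, we show that they attain at least the capacity of the same channel with all powers divided by $(4/\pi^2)\ln(16m)$. We also construct symmetric networks where they attain only an $O(1/\log m)$ fraction of capacity, so the worst-case ratio in this class is $\Theta(\log m)$. For arbitrary channels with $K$ users of equal power, the guaranteed rate is smaller by a factor of at most $1+\log_2K$, whose necessity we leave open. The guarantee rests on a dimension-free inequality for increasing matrix paths, whose best constant we express through the arithmetic–geometric mean. The construction rests on a Lax equation.**

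***Index Terms*—Approximation ratio; matrix replicator dynamics; Riemannian geometry; multiple access channel; MIMO.**

## I. Introduction

Attaining the sum capacity of a MIMO multiple access channel amounts to maximizing a concave function of the users' signal covariance matrices. Besides water-filling [2] and matrix exponential learning [3], one may do this by gradient ascent in a geometry adapted to the semidefinite cone. Mertikopoulos and Moustakas [1] proposed two such geometries and favored the faster one, the spectral Shahshahani metric, whose gradient flow is a matrix version of the replicator dynamics.

Theorem 1 of [1] asserts that every interior orbit of this flow achieves capacity. The argument given there does not exclude the rest points on the boundary, which include all rank-one profiles, and the assertion already fails for two antennas (Remark 2 below). Convergence to non-optimal points is a known hazard of interior methods in semidefinite programming [4, 5]. Still, the flow does very well in the simulations of [1]. This raises the question we study: *what fraction of the sum capacity does it guarantee?*

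We know of no earlier bound of this kind. Lin, Piliouras, Sim and Varvitsiotis [6] studied the same flow in quantum common-interest games, where they showed that the payoff increases and that limit points are rest points. Hayashi [7] integrated it for a constant gradient, as an autoparallel curve of quantum information geometry. Neither work compares the limiting value with the optimum.

For symmetric networks started from uniform power, the answer is logarithmic in the number of antennas. The power penalty of the uniform profile can be as large as $m$. The flow always reduces it to $O(\log m)$ (Theorem 1), and in the worst case it does no better (Theorem 2). The same order is tight over all channels when the users share one power budget, with $m$ the total number of antennas. For general channels with individual budgets, our bounds differ by a factor that is logarithmic in the total-to-smallest power ratio.

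The guarantee follows the pattern of regret analyses for matrix multiplicative weights [8], with a noncommutative substitute for the identity $\int da/a=\ln a$. The closest inequality we know is due to Xie, Wang, Wu and Li [9]. It has unspecified constants and depends on the dimension, whereas ours has the optimal dimension-free constant.

## II. System Model

User $k\in\{1,\dots,K\}$ has $m_k$ antennas, a power budget $P_k>0$, and a nonzero channel matrix $H_k\in\mathbb C^{n\times m_k}$. A profile $Q=(Q_1,\dots,Q_K)$ of positive-semidefinite matrices yields the sum rate

$$\Phi(Q)=\ln\det W,\qquad W=I+\textstyle\sum_kH_kQ_kH_k^\dagger. \tag{1}$$

This function is concave, with partial gradients $V_k=H_k^\dagger W^{-1}H_k\succeq0$. Let $C(\theta)$ be its maximum subject to $\operatorname{tr}Q_k=\theta P_k$, so that $C=C(1)$ is the sum capacity. Concavity gives $C(\theta)\ge\theta C$ for $\theta\le1$.

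The metric $\operatorname{tr}(Q^{-1/2}AQ^{-1/2}B)$ induces the *matrix replicator dynamics*

$$\dot Q_k=Q_k^{1/2}V_kQ_k^{1/2}-P_k^{-1}\operatorname{tr}(Q_kV_k)\,Q_k. \tag{RD}$$

(The last factor $Q_k$ is missing from [1, Eq. (15)], but it is required by [1, Eq. (16)].) We consider initial profiles with $Q_k(0)\succ0$ and $\operatorname{tr}Q_k(0)=P_k$. Since (RD) is a gradient flow, $\Phi$ is nondecreasing along it, and we denote its limit by $\Phi_\infty$. Put

$$\mu=\max_k P_k/\lambda_{\min}(Q_k(0)).$$

For the *uniform start* $Q_k(0)=P_kI/m_k$, we have $\mu=\max_km_k$.

A network is *symmetric* if all users have the same $P_k$ and $m_k$, and if for any two users $k,l$ there are a unitary $U$ and a permutation $\varpi$ with $\varpi(k)=l$ and $H_{\varpi(i)}=UH_i$ for all $i$. Such a relabeling maps orbits of (RD) to orbits. By uniqueness of solutions, users who start from a common covariance keep a common covariance.

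Throughout, $\|\cdot\|$ is the operator norm (the Euclidean norm for vectors), and $\|\cdot\|_F$ is the Frobenius norm.

## III. Replicator Dynamics and Increasing Matrix Paths

We first remove the normalization from (RD). Set

$$\tau_k(t)=\frac1{P_k}\int_0^t\operatorname{tr}(Q_kV_k)\,ds,\qquad A_k=\frac{e^{\tau_k}Q_k}{\lambda_{\min}(Q_k(0))}.$$

Differentiating gives

$$\dot A_k=A_k^{1/2}V_kA_k^{1/2}\succeq0,\qquad\text{so}\qquad I\preceq A_k\preceq\mu e^{\tau_k}I. \tag{2}$$

In particular, orbits remain interior and exist for all time. The cumulative gradient is $\int V_k\,dt=\int A_k^{-1/2}\dot A_kA_k^{-1/2}dt$. For commuting matrices this would be an increment of $\ln A_k$. In general it can be much larger, by an amount governed by the arithmetic–geometric mean $\operatorname{agm}$.

**Proposition 1.** *Let $b>1$, and let $A(t)$ be a piecewise $C^1$ path of Hermitian matrices with $\dot A\succeq0$ and $I\preceq A\preceq bI$. Then*

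$$\int A^{-1/2}\dot AA^{-1/2}\,dt\preceq F(b)\,I,\qquad F(b)=\frac{b-1}{\operatorname{agm}(1,\sqrt b)^2}\le\frac{\ln^2(16b)}{\pi^2}. \tag{3}$$

*For every $b>1$, no constant smaller than $F(b)$ is valid in all dimensions.*

*Proof:* We use the formulas

$$\frac1{\sqrt y}=\frac1\pi\int_0^\infty\frac{ds}{(y+s)\sqrt s},\qquad \frac1\pi\int_0^\infty\frac{ds}{\sqrt{s(\alpha+s)(\gamma+s)}}=\frac1{\operatorname{agm}(\sqrt\alpha,\sqrt\gamma)}, \tag{4}$$

the second of which is due to Gauss [10].

*The inequality.* For a unit vector $x$, let $\xi_s=\dot A^{1/2}(A+sI)^{-1}x$. Then $\|\xi_s\|^2=-\frac d{dt}x^\dagger(A+sI)^{-1}x$, so

$$\int\|\xi_s\|^2dt\le\frac{b-1}{(1+s)(b+s)}.$$

By (4), $\dot A^{1/2}A^{-1/2}x=\pi^{-1}\int_0^\infty\xi_s\,s^{-1/2}ds$. Minkowski's inequality in $L^2(dt)$ now gives $\int\|\dot A^{1/2}A^{-1/2}x\|^2dt\le F(b)$.

Next, let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $\kappa=\sqrt{1-1/b}$, so that $F(b)=(2\kappa\mathsf K/\pi)^2$. The function $\kappa\mathsf K-\ln(4/\sqrt{1-\kappa^2})$ has derivative $(\mathsf E-\kappa)/(1-\kappa^2)\ge0$ and tends to $0$ as $\kappa\to1$. It is therefore nonpositive, which completes (3).

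*Optimality.* Let $F^*$ be the best constant. For finitely supported measures on $[1,b]$, write $\nu\xrightarrow{g}\nu'$ if there are an admissible path and a vector $x$ such that $x$ has spectral measures $\nu$ and $\nu'$ at the two endpoints and $\int x^\dagger A^{-1/2}\dot AA^{-1/2}x\,dt\ge g$. This forces $g\le F^*\nu(\mathbb R)$. Writing $\bar\nu(y)=\nu((y,\infty))$, we have three rules.

1. Positive linear combinations of such relations hold, by rescaling $x$ and taking direct sums.
2. Relations compose, and their gains add. Indeed, two pairs $(A,x)$ with the same spectral measure become unitarily equivalent after adding constant summands on which $x$ vanishes.
3. If $\nu,\nu'$ have equal mass and $\bar\nu\le\bar\nu'$, then $\nu\xrightarrow0\nu'$. To see this, use a diagonal path along the quantile coupling.

Suppose that $\nu\xrightarrow g\nu'$ and $\bar\nu'-\bar\nu\le\theta$, where $\theta>0$. By rule 3, $\nu'+\theta\delta_1\xrightarrow0\nu+\theta\delta_b$. Repeating these two moves $j$ times gives $\nu+j\theta\delta_1\xrightarrow{jg}\nu+j\theta\delta_b$. Letting $j\to\infty$, we get

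$$F^*\ge g/\theta. \tag{5}$$

Now fix $1<\alpha<\gamma<b$. Let $\omega$ be the arcsine law on $[\alpha,\gamma]$, for which $\int(u+s)^{-1}d\omega(u)=[(\alpha+s)(\gamma+s)]^{-1/2}$. For $f\in C^1$,

$$\iint\frac{f(u)-f(v)}{u-v}\,d\omega(u)\,d\omega(v)=\frac{f(\gamma)-f(\alpha)}{\gamma-\alpha}. \tag{6}$$

This identity (cf. [11]) is immediate for $f(u)=1/(u+s)$. It follows for polynomials by expanding in $1/s$, and then for all $f$ by density.

Take a matrix $A_0$ with spectrum in $[\alpha,\gamma]$ and a unit vector $x$ whose spectral measure $\omega_0$ is weakly close to $\omega$. Let $\omega_\varepsilon$ be the spectral measure of $x$ for $A_0+\varepsilon xx^\dagger$. For small $\delta$, with $\varepsilon\le\delta$ and $|r|\le\delta$, the path $A_0+rI+txx^\dagger$, $0\le t\le\varepsilon$, is admissible. Since $y^{-1/2}$ is operator decreasing, its gain is at least

$$g=\varepsilon\Big(\int(u+2\delta)^{-1/2}d\omega_0(u)\Big)^2.$$

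We average over the shift $r$. Let $\rho$ be a probability measure with a smooth density supported in $[-\delta,\delta]$, and set $f_y(u)=\bar\rho(y-u)\in[0,1]$. The derivatives of $f_y$ are bounded uniformly in $y$. The divided-difference formula for derivatives of matrix functions therefore gives, uniformly in $y$,

$$\overline{\omega_\varepsilon*\rho}(y)-\overline{\omega_0*\rho}(y)=\varepsilon\iint\frac{f_y(u)-f_y(v)}{u-v}\,d\omega_0\,d\omega_0+o(\varepsilon).$$

By (6), the double integral is at most $1/(\gamma-\alpha)+o(1)$ as $\omega_0\to\omega$, again uniformly in $y$. Replace $\rho$ by a finitely supported probability measure on $[-\delta,\delta]$ whose tail is within $\varepsilon^2$ of $\bar\rho$, and apply rule 1 and (5). Letting $\varepsilon\to0$, then $\omega_0\to\omega$, then $\delta\to0$, we obtain

$$F^*\ge(\gamma-\alpha)\Big(\int u^{-1/2}d\omega\Big)^2=\frac{\gamma-\alpha}{\operatorname{agm}(\sqrt\alpha,\sqrt\gamma)^2},$$

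where the equality uses (4). Finally, let $\alpha\to1$ and $\gamma\to b$. ∎

*Remark 1.* The proof of (3) also bounds $\sum_jA_j^{-1/2}(A_j-A_{j-1})A_j^{-1/2}$ for increasing sequences between $I$ and $bI$, because $Y^{-1}(Y-X)Y^{-1}\preceq X^{-1}-Y^{-1}$ when $0\prec X\preceq Y$. This is the sum estimated in [9] for cumulative adaptive gradient methods.

Our second tool limits what the flow can achieve. Let $A\succ0$ have eigenvalues $e^{y_a}$. In an eigenbasis of $A$, define

$$\mathcal L_A(V)_{ab}=V_{ab}\operatorname{sech}\frac{y_a-y_b}4,\qquad \mathcal M_A(V)_{ab}=V_{ab}\,\frac{(y_a-y_b)/2}{\sinh((y_a-y_b)/2)},$$

with the multiplier equal to $1$ when $y_a=y_b$. By standard Fourier transforms (cf. [12]), both maps have the form $\int A^{is}VA^{-is}\varphi(s)\,ds$. The probability density $\varphi$ is $2\operatorname{sech}(2\pi s)$ for $\mathcal L_A$ and $\frac\pi2\operatorname{sech}^2(\pi s)$ for $\mathcal M_A$. Hence both maps are positive and contract $\|\cdot\|$.

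**Proposition 2.** *Let $\dot A=A^{1/2}VA^{1/2}$, with $A\succ0$ and $V(t)$ Hermitian and $C^1$. Then $\frac d{dt}\ln A=\mathcal M_A(V)$. Moreover, the eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ of $L=\mathcal L_A(V)$ are locally Lipschitz and satisfy $|\dot\Lambda_a|\le\|\dot V\|$ almost everywhere.*

*Proof:* The first claim is the divided-difference formula for the logarithm. For the second, put $S=A^{1/2}$ and $X=\dot SS^{-1}$. Then

$$X+X^\dagger=V,\qquad XS=SX^\dagger. \tag{7}$$

In an eigenbasis of $S$, with eigenvalues $s_a$, the unique solution of (7) is $X_{ab}=s_aV_{ab}/(s_a+s_b)$. Thus $L=2S^{-1/2}XS^{1/2}$.

Since $X\dot S=XSX^\dagger=\dot SX^\dagger$, differentiating (7) shows that $\dot X$ solves (7) with $\dot V$ in place of $V$. This gives the Lax equation

$$\dot L=[L,\Omega]+\mathcal L_A(\dot V),\qquad\Omega=S^{-1/2}\tfrac d{dt}S^{1/2}.$$

The one-sided derivatives of $\Lambda_a$ are eigenvalues of the compression of $\dot L$ to the corresponding eigenspace of $L$. The commutator has zero compression, so the claim follows. ∎

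*Remark 2.* For constant $V$, the matrix $X$ is constant and $S(t)=e^{tX}S(0)$. This is Hayashi's solution [7, Lemma 1]. For rank-one $V$, the matrix $L$ has the Cauchy form familiar from Ruijsenaars–Schneider systems [13].

When $V$ is constant, $t^{-1}\ln\operatorname{tr}A\to\Lambda_1$. The derivative of $\ln\operatorname{tr}A$ is the nondecreasing payoff $\operatorname{tr}(AV)/\operatorname{tr}A$, which therefore also tends to $\Lambda_1$. If $n=1$ and $H_k=h_k^\dagger$, a common change of time makes every $V_k$ constant, so

$$\Phi_\infty=\ln\Big(1+\sum\nolimits_kP_k\,\lambda_{\max}\big(\mathcal L_{Q_k(0)}(h_kh_k^\dagger)\big)\Big).$$

For one user with $P=1$, $h=(1,1)/\sqrt2$ and $Q(0)=\operatorname{diag}(81,1)/82$, this gives $\Phi_\infty=\ln1.8$, while $C=\ln2$.

## IV. Performance Analysis

Proposition 1 leads to the following guarantee.

**Theorem 1.** *Let $\Gamma=(4/\pi^2)\ln(16\mu)$. Every interior orbit of (RD) satisfies*

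$$\Phi_\infty\ \ge\ \frac{C(1/\Gamma)}J\ \ge\ \frac C{J\,\Gamma}, \tag{8}$$

*where one may take:*

i. *$J=1$, if the network is symmetric and all users start from the same covariance;*

ii. *$J=1+\lfloor\log_2K\rfloor$, for any channel with equal power budgets;*

iii. *$J=2+2\log_2\big(\sum_kP_k/\min_kP_k\big)$, for any channel and any budgets.*

*Proof:* The second inequality holds because $\Gamma>1$. For the first, put $\ell=\ln(16\mu)$. By (2) and Proposition 1,

$$\int_0^TV_k\,dt\preceq\pi^{-2}\big(\ell+\tau_k(T)\big)^2I. \tag{9}$$

Since $W$ is bounded and $H_k\ne0$, the left side is unbounded in $T$. Hence $\tau_k$ reaches $\ell$ for the first time at some $T_k\in(0,\infty)$. For $T\le T_k$, (9) gives $\int_0^TV_k\,dt\preceq\Gamma\ell I$.

Call a set $\mathcal B$ of users a *batch* if, for $T=\min_{k\in\mathcal B}T_k$,

$$\sum_{k\in\mathcal B}P_k\le\sum_{k:\,T_k\le T}P_k.$$

Let $R$ be a profile with $\operatorname{tr}R_k=P_k/\Gamma$ for $k\in\mathcal B$ and $R_k=0$ otherwise. By concavity,

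$$\Phi(R)\le\Phi(Q(t))+\sum_{k\in\mathcal B}\operatorname{tr}(V_kR_k)-\sum_k\operatorname{tr}(V_kQ_k).$$

Integrating over $[0,T]$ yields

$$T\,\Phi(R)\le T\,\Phi_\infty+\ell\sum_{k\in\mathcal B}P_k-\sum_kP_k\tau_k(T)\le T\,\Phi_\infty.$$

Moreover, $\ln\det(I+X+Y)\le\ln\det(I+X)+\ln\det(I+Y)$ for $X,Y\succeq0$. So if the users can be partitioned into at most $J$ batches, splitting an optimal profile for $C(1/\Gamma)$ among them gives $C(1/\Gamma)\le J\Phi_\infty$.

In case (i), all $T_k$ coincide and the users form a single batch. Otherwise, relabel the users so that $T_1\le\dots\le T_K$, and set $\Sigma_k=P_1+\dots+P_k$. Form batches consecutively, extending the one that starts at $k$ for as long as its total power is at most $\Sigma_k$.

With equal budgets, the batches start at $1,2,4,\dots$, which proves (ii). In general, their starting indices $k_j$ satisfy, for $j\ge2$,

$$\Sigma_{k_{j+1}}>\Sigma_{k_j}+\Sigma_{k_j-1}\ge2\Sigma_{k_{j-1}}.$$

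The cumulative power thus doubles every two batches, which proves (iii). ∎

*Remark 3.* In a symmetric network with $64$ antennas per user and a uniform start, (8) bounds the power penalty by $4.5$ dB. The uniform profile itself can lose $18$ dB.

*Remark 4.* The bound (9) holds for any continuous $V_k(t)\succeq0$, and hence under fading as well. For exponential learning from the uniform start, its right side can be replaced by $(\ln m_k+\tau_k)I$. The ratio of that bound to $\tau_k$ tends to $1$, whereas the corresponding ratio in (9) is smallest at $\tau_k=\ell$, where it equals $\Gamma$.

## V. A Worst-Case Network

We now show that the logarithm in Theorem 1 is necessary, even from the uniform start.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every sufficiently large $m$, there is a symmetric network with $m$ antennas per user, unit power budgets, $K=O(\log^7m)$ and $n=O(\log^4m)$, whose orbit from the uniform start satisfies*

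$$\Phi_\infty\le\frac{c}{\ln m}\,C.$$

In this network, a few shared receive antennas contribute almost nothing to the capacity but dominate the gradient at first. Before they saturate, they spread each user's best beam over $d\asymp\log m$ well-separated power levels. Proposition 2 then prevents the flow from recombining them.

*Proof:* Let $\Delta$ be a large absolute constant, to be fixed in Step 3, and let $m$ be large in terms of $\Delta$. Set

$$d=\Big\lfloor\frac{\ln m}{4\Delta}\Big\rfloor,\qquad N=d^4,\qquad p=d^{-3},\qquad h=\frac{(2,1,\dots,1)}{\sqrt d}\in\mathbb C^d.$$

Let $D$ be the diagonal matrix with entries $D_a=1-(a-1)/(2d)$, $a=1,\dots,d$. Thus $1\le\|h\|^2\le2$ and $I/2\preceq D\preceq I$.

*Step 1: The network.* Let $\mathcal G$ be the group of order $d^3$ generated by the cyclic shift of $\mathbb C^d$ and by $\operatorname{diag}(e^{2\pi ia/d})$. It satisfies

$$\sum_{U\in\mathcal G}U=0,\qquad d^{-3}\sum_{U\in\mathcal G}UXU^\dagger=\frac{\operatorname{tr}X}d\,I.$$

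The users are the pairs $(j,U)\in\{1,\dots,N\}\times\mathcal G$. With $e_j$ the standard basis of $\mathbb C^N$, their channels are

$$H_{j,U}=d^{-3/2}\begin{pmatrix}e_jh^\dagger&0\\ \sqrt{pm}\;UD^{1/2}&0\end{pmatrix}\in\mathbb C^{(N+d)\times m}.$$

Permuting the $e_j$ and multiplying by elements of $\mathcal G$ shows that the network is symmetric.

Suppose all users have the same covariance, with upper-left $d\times d$ block $Q'$. Then $W=(1+h^\dagger Q'h)I_N\oplus(1+m\operatorname{tr}DQ')I_d$, so

$$\Phi=N\ln(1+h^\dagger Q'h)+d\ln(1+m\operatorname{tr}DQ'). \tag{10}$$

Beamforming along $h$ gives $C\ge N\ln2$. The users' common gradient is

$$d^{-3}\Big[\frac{hh^\dagger}{1+h^\dagger Q'h}+\frac{pm\,D}{1+m\operatorname{tr}DQ'}\Big]\oplus0.$$

From the uniform start, the lifted matrix in (2) therefore has the form $A\oplus I_{m-d}$ with $A(0)=I_d$. Writing $z=\operatorname{tr}A$, we have $Q'=A/(m-d+z)$. Rescale time by the factor $d^3(1+h^\dagger Q'h)$, which lies in $[d^3,3d^3]$. The dynamics become

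$$\dot A=A^{1/2}VA^{1/2},\qquad V=hh^\dagger+\beta D,\qquad\beta=p\,\frac{m-d+z+h^\dagger Ah}{(m-d+z)/m+\operatorname{tr}DA}. \tag{11}$$

We write $\sigma=A/z$.

*Step 2: The shared antennas saturate.* Since $z\ge d$, the denominator in (11) lies in $[z/2,2z]$ and the numerator lies in $[m,m+3z]$. Also, $\beta z/2\le\dot z\le(2+\beta)z$. It follows that $\dot z\ge pm/4$, and therefore

$$z\ge pmt/4,\qquad\beta\le\min\{m,\ 8/t+6p\}. \tag{12}$$

Let $B(t)=\int_0^t\beta$, $t_1=m^{-1/4}$ and $t_2=100d$. For large $m$, (12) gives

$$B(t_1)\ge\ln\frac{z(t_1)}d-2t_1\ge\frac{\ln m}2,\qquad B(t_2)\le1+8\ln(mt_2)+6pt_2\le9\ln m. \tag{13}$$

In particular, consecutive diagonal entries of $BD$ differ by at least $\Delta$ for all $t\ge t_1$.

*Step 3: The spectrum spreads.* Put $E=\ln A-BD$, so that $E(0)=0$. By Proposition 2,

$$\dot E=\mathcal M_A(hh^\dagger)+\beta\,(\mathcal M_AD-D).$$

We bound the last bracket in two ways. The density defining $\mathcal M_A$ has $\int|s|\varphi\,ds=(\ln2)/\pi<1/4$, and $[\ln A,D]=[E,D]$. Hence $\|\mathcal M_AD-D\|\le\|E\|/2$. Also, $\mathcal M_A$ fixes $\ln A$, so $B(\mathcal M_AD-D)=E-\mathcal M_AE$, which has norm at most $2\|E\|$. Together these give $\|\mathcal M_AD-D\|\le3\|E\|/(1+B)$. By Grönwall's inequality,

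$$\|E(t)\|\le\int_0^t\Big(\frac{1+B(t)}{1+B(s)}\Big)^3\|\mathcal M_{A(s)}(hh^\dagger)\|\,ds. \tag{14}$$

Let $r_0=500\cdot18^3+1$, take $\Delta\ge4r_0$, and consider a time $t\ge t_1$ at which $\|E\|\le r_0$. By Weyl's inequality, the eigenvalues $y_1>\dots>y_d$ of $\ln A$ satisfy $|y_a-BD_a|\le r_0$, so their gaps are at least $\Delta/2$. The corresponding unit eigenvectors $u_a$ satisfy $(y_a-BD_j)(u_a)_j=(Eu_a)_j$, and $|y_a-BD_j|\ge\Delta|a-j|/2$ for $j\ne a$. Cauchy–Schwarz then yields

$$\sum_{j\ne a}|(u_a)_j|\le4r_0/\Delta.$$

Consequently, $d\,|u_a^\dagger h|^2=d\,h_a^2+O(r_0/\Delta)$, uniformly in $a$ and $d$.

In the basis $(u_a)$, both $\mathcal L_A(hh^\dagger)$ and $\mathcal M_A(hh^\dagger)$ have the form $Z\Theta Z^\dagger$ with $Z=\operatorname{diag}(u_a^\dagger h)$. Here $\Theta$ is symmetric with unit diagonal, and its off-diagonal entries are nonnegative with row sums at most $2\sum_{j\ge1}\operatorname{sech}(j\Delta/8)$. Moreover, the top eigenvalue of $\sigma$ is at least $1-e^{-\Delta/2}$. We may thus fix the absolute constant $\Delta$ so that, at any such time and in this basis,

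$$\mathcal L_A(hh^\dagger),\ \mathcal M_A(hh^\dagger)\ \preceq\ \frac{\operatorname{diag}(4.1,\,1.1,\dots,1.1)}d,\qquad h^\dagger\sigma h\ge\frac{3.9}d. \tag{15}$$

For $t\le t_2$, the interval $[0,t_1]$ contributes at most $2t_1(1+9\ln m)^3<1$ to (14). As long as $\|E\|\le r_0$, the remaining part contributes at most $18^3(5/d)t_2=r_0-1$, by (13) and (15). So $\|E\|$ never reaches $r_0$ on $[0,t_2]$, and (15) holds at time $t_2$.

*Step 4: The beam freezes.* Let $\lambda=\operatorname{tr}(\sigma V)$, and let $\Lambda_1\ge\Lambda_2$ be the top eigenvalues of $L=\mathcal L_A(V)$. By (12), $\beta(t_2)\le0.1/d$, so (15) gives

$$\Lambda_1(t_2)\le4.2/d,\qquad\Lambda_2(t_2)\le1.2/d,\qquad\lambda(t_2)\ge3.9/d.$$

Put $v(t)=\int_{t_2}^t|\dot\beta|$. By Proposition 2, $\Lambda_1$ and $\Lambda_2$ increase by at most $v(t)$ on $[t_2,t]$. Since $\dot\sigma=\sigma^{1/2}(V-\lambda I)\sigma^{1/2}$ is traceless,

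$$\dot\lambda=\operatorname{tr}\big(\dot\sigma\,(V-\lambda I)\big)+\dot\beta\operatorname{tr}(\sigma D)\ge-|\dot\beta|.$$

Hence, as long as $v\le1/(4d)$, we have $\Lambda_1+\Lambda_2-2\lambda\le-1/d$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\sigma$, and put $\chi=\frac12(1-\operatorname{tr}\sigma^2)=\sum_{a<b}\sigma_a\sigma_b$. In an eigenbasis of $\sigma$, the matrices $V$ and $L$ have the same diagonal, so $V_{aa}+V_{bb}\le\Lambda_1+\Lambda_2$ for $a\ne b$. While $v\le1/(4d)$, it follows that

$$\dot\chi=\sum_{a<b}\sigma_a\sigma_b\,(V_{aa}+V_{bb}-2\lambda)\le-\chi/d.$$

We have $\|V-\lambda I\|\le3$ for $t\ge t_2$, and $\dot\sigma_{11}=-\sum_{a>1}\sigma_a(V_{aa}-\lambda)$. Bounding this entry separately from the others gives

$$\|\dot\sigma\|_F^2\le9(1-\sigma_1)^2+9(1-\sigma_1^2)\le54\chi,$$

because $1-\sigma_1\le2\chi$. Therefore $\int_{t_2}^t\|\dot\sigma\|_F\le11d$ as long as $v\le1/(4d)$.

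Finally, split (11) as

$$\beta=\frac{p(m-d)}{(m-d+z)/m+\operatorname{tr}DA}+p\,\frac{1+h^\dagger\sigma h}{(m-d)/(mz)+1/m+\operatorname{tr}D\sigma}.$$

The first term is nonincreasing, since $\dot A\succeq0$. Its variation after $t_2$ is thus at most $\beta(t_2)\le0.1/d$. In the second term, the numerator is at most $3$, the denominator is at least $1/2$, and $1/z\le1$ is monotone. Its variation is therefore $O\big(p\,(1+\sqrt d\int\|\dot\sigma\|_F)\big)=O(d^{-3/2})$. For large $m$, the two variations sum to less than $1/(4d)$, so $v$ never reaches that value.

For all $t\ge t_2$ we conclude that

$$h^\dagger Q'h\le h^\dagger\sigma h\le\lambda=\operatorname{tr}(\sigma L)\le\Lambda_1\le5/d.$$

By (10), $\Phi_\infty\le5N/d+d\ln(1+m)\le6N/d$ for large $m$. Since $C\ge N\ln2$, this gives $\Phi_\infty\le9C/d$, as required. ∎

Combining the two theorems determines the worst case in two settings.

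**Corollary 1.** *Start from the uniform profile.*

i. *Over symmetric networks with $m$ antennas per user, the supremum of $C/\Phi_\infty$ is $\Theta(\log m)$.*

ii. *Suppose instead that the users share one power budget, and that (RD) is run on $\bigoplus_kQ_k$ with this single trace constraint. Over all channels with at most $M$ transmit antennas in total, the supremum of $C/\Phi_\infty$ is $\Theta(\log M)$.*

*Proof:* Part (i) is immediate from Theorems 1 and 2. For (ii), the proof of Theorem 1 applies to the single matrix $\bigoplus_kQ_k$, with $\mu\le M$ and $J=1$. Conversely, consider the network of Theorem 2 with total budget $K$. All users have the same $\operatorname{tr}(Q_kV_k)$, so the orbit constructed there also solves the pooled dynamics. Pooling does not decrease the capacity, and the network has $O(m\log^7m)$ transmit antennas, so we may take $m=\lfloor\sqrt M\rfloor$ for large $M$. ∎

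## VI. Conclusions and Future Directions

The matrix replicator dynamics are an approximation method for the sum capacity problem. From the uniform start, their worst-case ratio is logarithmic in the number of antennas, both for symmetric networks and for arbitrary channels with a pooled power budget.

Several questions remain open. For arbitrary channels with equal individual budgets and at most $M$ antennas in total, our results place the worst-case ratio only between the orders $\log M$ and $\log^2M$. We do not know whether the factor $J$ in Theorem 1 can be removed. The constant $c$ in Theorem 2 is very large, so that theorem fixes the asymptotic order and does not predict losses for practical arrays. Although the constant in Proposition 1 is optimal, we do not claim the same for $4/\pi^2$ in Theorem 1. Finally, our analysis is in continuous time, and it does not cover the eigenvector-based discretization used in [1].
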